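\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LA}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\admmq}{\texttt{ADMM-Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{ADMM for Quantization with a Small Penalty:\\ Global Loss Bounds on Random Overparameterized Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

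\begin{document}
\maketitle

\begin{abstract}
\admmq{} is the alternating direction method of multipliers with a hard projection onto a quantization grid. Its fixed-penalty theory needs the penalty $\rho$ to exceed the smoothness constant $L_f$, and yields only a stationarity property that projected gradient descent (PGD) also attains. We bound the loss itself, for the unmodified deterministic algorithm and for $\rho$ far below $L_f$.

Let a smooth convex loss depend on $d$ weights only through a uniformly random subspace of dimension $m\ll d$. Let the starting point be fixed in advance and lie at distance $O(\sqrt m)$, in grid units, from the unconstrained minimizers. With high probability, \admmq{} converges for penalties down to $\widetilde O(L_fm/d)$ on any uniform grid, including the binary one. If the loss is also well conditioned on the subspace, the gap to the unconstrained minimum falls from $O(L_fm)$ to $\widetilde O(L_fm^2/d)$ in $O(d/m)$ iterations. By a known reduction, no polynomial-time method improves the exponent of this gain unless worst-case lattice problems are easy. We give a two-neuron least-squares problem on which \admmq{} achieves this gain, while PGD gains at most a constant factor for every constant step size. Finally, $O(\log d)$ runs of \admmq{} give a loss bound for randomly rotated convex quadratics with arbitrary spectrum.
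\end{abstract}

\section{Introduction}

Storing the weights of a model on a coarse grid saves memory and energy, but makes fitting the model a discrete optimization problem. The Alternating Direction Method of Multipliers (ADMM) is a popular heuristic for this problem, both for training low-bit networks \cite{leng} and for compressing language models \cite{lucas}. Huang, Singhania, Sanjabi, Mitra and Razaviyayn \cite{huang} named the method \admmq{} and proved that its limit points are stationary when the penalty $\rho$ is large.

They also asked whether the method is better than Projected Gradient Descent (PGD). Their experiments favor \admmq{} by a wide margin, but their theory does not: PGD reaches the same set of stationary points under a weaker condition on $\rho$. Moreover, their networks are trained from scratch with penalties as small as $10^{-5}$, whereas the theory needs $\rho$ to exceed the smoothness constant $L_f$.

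\paragraph{Brief Problem Description.} Run \admmq{} with a fixed penalty $\rho\ll L_f$, and add no damping, noise or random masking.
\begin{itemize}
\item Does the algorithm still converge?
\item How close does its loss come to the global minimum?
\item Can a well-chosen step size make PGD equally good?
\end{itemize}

We answer these questions for overparameterized convex problems, in which the loss depends on $d$ weights through a uniformly random subspace of dimension $m\ll d$. A linear layer fitted to $m$ Gaussian samples is the basic example. Suppose that the starting point is fixed in advance, at distance $O(\sqrt m)$ from the unconstrained minimizers, and write $\ell=\log(d/m)$. The following hold with high probability.

First, \admmq{} converges for penalties as small as a constant times $L_f\ell^2m/d$. Second, for well-conditioned losses it reaches a grid point within $O(L_f\ell^4m^2/d)$ of the \emph{unconstrained} minimum (Theorem~\ref{thm:main}). The natural initial gap, such as the one left by rounding each weight to its nearest level, has order $L_fm$. Third, there is a least-squares problem with two neurons on which \admmq{} reduces the loss by the factor $O(\ell^4m/d)$, while PGD with any constant step size reduces it by at most a constant factor (Corollary~\ref{cor:sep}).

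The difficulty is that the augmented Lagrangian need not decrease when $\rho<L_f$. We pair it with a second potential built from the primal residual. That potential has an error term only when the update of some weight differs from its previous update. On a uniform grid this requires a rounding threshold to be crossed or an endpoint to be reached, and the weight's distance from the thresholds then gives a compensating gain. In a random subspace, few weights can be near a threshold at once. This holds uniformly over the relevant part of the subspace, so the argument applies for infinitely many iterations.

The results concern convex losses and do not cover end-to-end training of deep networks. The absolute constants are large, and we have not tried to reduce them.

\subsection{State of the art}

\textbf{ADMM on discrete sets.} The standard nonconvex analysis shows that the augmented Lagrangian decreases for large $\rho$ \cite{hong,lipong}. For convex $f$, Huang et al.\ \cite{huang} need $\rho>\sqrt2L_f$. Themelis and Patrinos \cite{themelis} need $\rho>L_f$, and show that their range is tight over general nonconvex problems. Lucas et al.\ \cite{lucas} prove convergence for layer-wise least squares under growing penalties with $\sum_r1/\rho_r<\infty$; their theorem does not bound the loss of the limit. To our knowledge, no earlier result shows that \admmq{} improves on nearest-level rounding or separates it from PGD on a natural class of problems.

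\textbf{Quantizers with error bounds.} Relative squared error $O(m\log d/d)$ on random data is known for greedy path-following \cite{lybrand,zhang} and for a preprocessing method of Maly and Saab \cite{maly}. Bansal and Spencer \cite{bansal} obtain the corresponding rate for balancing random vectors. Vafa and Vaikuntanathan \cite{vafa} show that its exponent is optimal under lattice assumptions. For general Hessians, Chee et al.\ \cite{chee} bound the error of sequential rounding after a random rotation. Our bounds match these rates up to logarithms and do not improve them. The new point is that a general-purpose optimizer, updating all weights in parallel, attains them.

\textbf{Borrowed ideas.} Our estimate for the Lagrangian follows \cite{hong,huang}. The second potential is modeled on the monotonicity of residuals in convex ADMM \cite{he}. The lower bound for PGD uses the two-step energy of parallel threshold networks \cite{goles}.

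\section{Problem Formulation}

We consider
\begin{equation}\label{eq:problem}
\min_x\ f(x)\qquad\text{s.t.}\qquad x\in\cA=\cA_1\times\dots\times\cA_d,
\end{equation}
where each $\cA_i$ is a finite or infinite set of at least two consecutive integers. After a translation and a common rescaling, this covers $\{-1,1\}^d$ and the integer grids of \cite{huang}. We write $\cP_\cA$ for a nearest-point map, with ties broken arbitrarily. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts nonzero entries.

\begin{assumption}\label{as:V}
$V$ is a uniformly random $m$-dimensional subspace of $\R^d$, with orthogonal projection $\Pi$. The parameter $\ell$ satisfies
\[
\ell\ge\ell_0,\qquad \ell^4\le d/m\le e^{\ell},
\]
where $\ell_0$ is a sufficiently large absolute constant.
\end{assumption}

The choice $\ell=\log(d/m)$ is allowed whenever $d/m$ exceeds an absolute constant. In particular, $m$ may be proportional to $d$.

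\begin{assumption}\label{as:f}
The function $f$ is convex, has an $L_f$-Lipschitz gradient, attains its minimum $f_\star$ over $\R^d$, and satisfies $f(x)=f(\Pi x)$.
\end{assumption}

The function $f$ may otherwise depend on $V$ in any way. Since $f_\star\le\min_\cA f$, a bound on $f-f_\star$ is also a bound on the optimality gap of \eqref{eq:problem}. For a starting point $y^0$, put
\[
D=\dist\big(y^0,\ \arg\min\nolimits_{\R^d}f\big).
\]

\begin{example}\label{ex:gauss}
Let $X\in\R^{m\times d}$ have independent $N(0,1/d)$ entries, let $V$ be its row space, and let $f(x)=\frac12\dist^2(Xx,\mathcal C)$ for a nonempty closed convex set $\mathcal C$. This includes least squares and the squared hinge loss. With high probability the singular values of $X$ are close to $1$. Then $L_f\asymp1$, $\|\nabla f\|^2\asymp f$, and $D^2\asymp f(y^0)$. Two common situations have $f(y^0)=O(m)$: training from a fixed sign vector with bounded targets, and starting from the nearest grid point to a fixed $c\in\operatorname{conv}\cA$ with $\mathcal C=\{Xc\}$.
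\end{example}

\begin{example}
Let $X$ be any data matrix of rank $m$, and rotate the inputs by a uniformly random orthogonal matrix $U$. Then $f(x)=h(XUx)$ depends on $x$ only through a uniformly random $m$-dimensional subspace.
\end{example}

\section{\admmq{} with a Small Penalty}

\subsection{Description of \admmq}

For $y\in\cA$, the augmented Lagrangian is
\[
\LA(x,y,\lambda)=f(x)+\ip{\lambda}{x-y}+\frac\rho2\|x-y\|^2 .
\]
Algorithm~\ref{alg:admm} is Algorithm~1 of \cite{huang}, started from the zero multiplier.

\begin{algorithm}[ht]
\caption{\admmq}\label{alg:admm}
\begin{algorithmic}[1]
\State \textbf{Input}: $\rho>0$; $x^0=y^0\in\cA$; $\lambda^0=0$
\For{$r=0,1,2,\dots$}
\State $y^{r+1}=\cP_\cA(x^r+\rho^{-1}\lambda^r)$
\State $x^{r+1}=\arg\min_x\LA(x,y^{r+1},\lambda^r)$
\State $\lambda^{r+1}=\lambda^r+\rho(x^{r+1}-y^{r+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

We use the scaled multiplier $u^r=-\lambda^r/\rho$, the residual $v^r=y^r-x^r$, and the offset $w^r=-(u^r+v^r)$. For $r\ge1$, let $\delta^r=y^r-y^{r-1}$ and $g^r=v^r-v^{r-1}$. The update rules and the optimality condition for $x^r$ give, for $r\ge1$,
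\begin{equation}\label{eq:id}
y^r=\cP_\cA(y^{r-1}+w^{r-1}),\quad \rho u^r=\nabla f(x^r),\quad v^r=u^r-u^{r-1},\quad w^{r-1}-w^r=v^r+g^r .
\end{equation}
Also $u^0=v^0=w^0=0$ and $\delta^1=0$. Since $\nabla f$ takes values in $V$, the vectors $u^r,v^r,w^r,g^r$ all lie in $V$.

\subsection{Convergence Analysis of \admmq}\label{sec:analysis}

We start with three geometric lemmas. All proofs for this section are in Appendix~\ref{app:main}. Let $\theta(t)=\dist(t,\mathbb Z+\frac12)$ be the distance to the nearest rounding threshold. For integer vectors $\delta$ and $e$, define
\[
q(w,\delta)=\ip w\delta-\tfrac12\|\delta\|^2,\qquad
B(w,e)=\sum_{i=1}^d\Big(|e_i|\,\theta(w_i)+\tfrac12|e_i|(|e_i|-1)\Big)\ge0 .
\]
The first lemma compares a rounding step with any step that could follow it. It does not require $y+\delta'$ to be feasible.

\begin{lemma}\label{lem:grid}
Let $y\in\cA$, $y+\delta=\cP_\cA(y+w)$ and $y+\delta+\delta'\in\cA$. Then
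\[
q(w,\delta)-q(w,\delta')\ge B(w,\delta'-\delta).
\]
\end{lemma}

Fix a point $a\in\cA$ and signs $\sigma_i\in\{-1,1\}$ with $a_i+\sigma_i\in\cA_i$, all independent of $V$. Put $R=0.3\sqrt{d/\log\ell}$. We call $w$ \emph{safe} if $w\in V$ and $\|w\|\le1.02R$.

\begin{lemma}\label{lem:random}
Under Assumption~\ref{as:V}, there is an absolute constant $K\ge1$ such that the following hold with probability at least $1-3e^{-m\ell}$.
\begin{enumerate}
\item[(a)] $\|\Pi e\|^2\le K(m+\|e\|_0)\,\ell\,\|e\|^2/d$ for every $e\in\R^d$.
\item[(b)] If $w\in V$ and $\|w\|\ge R$, then $\sigma_iw_i>\frac12$ for more than $2d/\ell^2$ indices.
\item[(c)] If $w$ is safe, then $|w_i|\ge\frac12$ for at most $d\ell^{-1.2}$ indices. Moreover, for each $0<\eta\le0.01$, we have $\theta(w_i)\le\eta$ for at most $2\eta d\ell^{-1.2}+2Km\ell$ indices.
\end{enumerate}
\end{lemma}

The rest of the analysis is deterministic and uses only (a)--(c). Put $\beta=5K^2m\ell^2/d$.

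\begin{lemma}\label{lem:margin}
If $w$ is safe, $e\in\mathbb Z^d$ and $\|e\|_0\le2d\ell^{-1.2}$, then
\[
\|\Pi e\|^2\le0.01\|e\|^2\qquad\text{and}\qquad \tfrac12\|\Pi e\|^2\le B(w,e)+\beta\|e\|^2 .
\]
\end{lemma}

We now define the potential. Write $\kappa=\rho/L_f$, $\LA_r=\LA(x^r,y^r,\lambda^r)$, and $\Psi_r=q(w^{r-1},\delta^r)\ge0$. For $r\ge1$, let
\begin{align*}
H_r&=\tfrac12\|v^r\|^2+\Psi_r+\tfrac12\|g^r\|^2-\ip{g^r}{\delta^r},\\
E_r&=H_r+\frac{\LA_r-f_\star}{2L_f}+2\beta\|\delta^r\|^2,\\
M_r&=\|v^r\|^2+\Psi_r+\tfrac12\|g^r-\Pi\delta^r\|^2+\tfrac14\|\delta^r\|^2 .
\end{align*}
The next two lemmas show that $E_r$ controls the loss and decreases. Both assume Assumption~\ref{as:f} and $40\beta\le\kappa\le1$.

\begin{lemma}\label{lem:bounds}
We have $E_1\le\frac32D^2$. If $r\ge1$ and $w^{r-1}$ is safe, then
\[
\frac{f(y^r)-f_\star}{2L_f}+\frac{\|v^r\|^2}4\ \le\ E_r\ \le\ M_r+\frac{f(x^r)-f_\star}{L_f}.
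\]
\end{lemma}

\begin{lemma}\label{lem:decrease}
If $r\ge1$ and both $w^{r-1}$ and $w^r$ are safe, then $E_{r+1}\le E_r-\frac\kappa2M_{r+1}$.
\end{lemma}

These lemmas reinforce one another. While the offsets are safe, the potential decreases, so few weights ever move. Since few weights move, Lemma~\ref{lem:random}(b) keeps the offsets safe. To state the result, we recall the stationarity notion of \cite{huang}.

\begin{definition}
A point $\bar y\in\cA$ is \emph{$\rho$-stationary} if it is a nearest point of $\cA$ to $\bar y-\rho^{-1}\nabla f(\bar y)$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix $a\in\cA$ and let Assumption~\ref{as:V} hold. With probability at least $1-3e^{-m\ell}$, the statements below hold simultaneously for every $f$ satisfying Assumption~\ref{as:f}, every $y^0\in\cA$ with $\|y^0-a\|_0\le d/\ell^2$, and every penalty with
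\begin{equation}\label{eq:range}
C L_f\,\frac{(m+D^2)\,\ell^2}{d}\ \le\ \rho\ \le\ L_f .
\end{equation}
\begin{enumerate}
\item[(i)] $\sum_{r\ge1}\|y^r-y^{r-1}\|^2\le12L_fD^2/\rho$.
\item[(ii)] After finitely many iterations, $y^r$ equals a $\rho$-stationary point $\bar y$. Moreover $x^r\to\bar y$, $\lambda^r\to-\nabla f(\bar y)$, and $\|\nabla f(\bar y)\|\le\rho\sqrt d$.
\item[(iii)] If in addition $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_\star)$ for some $\mu>0$ and all $x$, then for all $r\ge1$,
\[
f(y^r)-f_\star\ \le\ 3L_fD^2\Big(1+\frac{\rho}{2L_f}\Big)^{1-r}+\frac{\rho^2d}{\mu}.
\]
\end{enumerate}
\end{theorem}

Suppose that $D^2=O(m)$ and $L_f/\mu=O(1)$, as in Example~\ref{ex:gauss}. Take $\ell=\log(d/m)$ and the smallest penalty in \eqref{eq:range}. Then every iterate after the first $O(d/m)$ satisfies
\begin{equation}\label{eq:rate}
f(y^r)-f_\star=O\Big(L_fm\cdot\frac md\log^4\frac dm\Big).
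\end{equation}

\begin{remark}
The factor $m/d$ in \eqref{eq:rate} cannot be replaced by $(m/d)^{1+\varepsilon}$ for any polynomial-time algorithm, assuming that lattice problems are hard to approximate within polynomial factors in the worst case. Under this assumption, Vafa and Vaikuntanathan \cite[Theorem~1]{vafa} prove the following for each $\varepsilon'>0$ and $d$ a sufficiently large power of $m$. Given a standard Gaussian $X\in\R^{m\times d}$, no polynomial-time algorithm finds $y\in\{-1,1\}^d$ with $\|Xy\|_\infty\le\sqrt d\,(m/d)^{1/2+\varepsilon'}$ with constant probability.

Now let $V$ be the row space of $X$ and $f(x)=\frac12\|\Pi x\|^2$. Suppose that an algorithm given $\Pi$ finds $y$ with $f(y)=O(m(m/d)^{1+\varepsilon})$. Conditionally on $\Pi$ and $y$, the direction of $Xy$ is uniform, and $\|Xy\|\le2\sqrt d\,\|\Pi y\|$ with high probability. Hence $\|Xy\|_\infty=O(\sqrt{d\log d}\,(m/d)^{(1+\varepsilon)/2})$ with high probability. This contradicts the cited theorem with $\varepsilon'=\varepsilon/4$.
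\end{remark}

\begin{remark}
Low dimension and equal leverage scores cannot replace the randomness of $V$. Take $V=\operatorname{span}(\mathbf 1)$, $\cA=\{0,1\}^d$, $y^0=0$ and $f(x)=\frac12(\ip{\mathbf 1}{x}/\sqrt d-1)^2$, so that $D=1$. If ties are broken alike in all coordinates, every $y^r$ equals $0$ or $\mathbf 1$. For $d\ge4$ the loss then never falls below $f(y^0)$, whatever the penalty.
\end{remark}

\section{Comparison with Projected Gradient Descent}\label{sec:pgd}

PGD is the iteration $y^{r+1}=\cP_\cA(y^r-\rho^{-1}\nabla f(y^r))$. A short step moves too few weights, and a long step moves too many at once. The next theorem confines the useful step sizes to a window that depends on the initial error. Proofs are in Appendix~\ref{app:pgd}.

\begin{theorem}\label{thm:pgd}
Let $\cA=\{0,1\}^d$, fix $y^0\in\cA$, and let Assumption~\ref{as:V} hold with $\ell=\log(d/m)$. There is an absolute constant $c_0>0$ such that the following holds with probability at least $1-3e^{-m\ell}$. For every $f(x)=\frac12\|\Pi(x-c)\|^2$ with $m/\ell\le D^2\le m$, and every $\rho>0$ with
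\[
\rho\notin\big(D\sqrt{\ell/d},\ 16D\sqrt{\ell/d}\big),
\]
all iterates of PGD satisfy $f(y^r)\ge c_0f(y^0)$.
\end{theorem}

Two neurons with different initial errors can have disjoint windows, so that no step size serves both. The range \eqref{eq:range} for \admmq{} is wide enough to serve both.

\begin{corollary}\label{cor:sep}
Let Assumption~\ref{as:V} hold with $\ell=\log(d/m)$. Fix $a\in\{0,1\}^d$ and put $\sigma=\mathbf 1-2a$, $c_1=a+0.4\sigma$ and $c_2=a+0.02\sigma$. Consider
\[
F(x_1,x_2)=\tfrac12\|\Pi(x_1-c_1)\|^2+\tfrac12\|\Pi(x_2-c_2)\|^2
\]
on $\{0,1\}^{2d}$. Start at the nearest-level rounding $(a,a)$ of $(c_1,c_2)$, and let $F_0=F(a,a)$. With probability at least $1-5e^{-m/11}$:
\begin{enumerate}
\item[(i)] \admmq{} with $\rho=2Cm\ell^2/d$ converges, and $F=O(\ell^4m/d)\,F_0$ at every iterate after the first $O(d/m)$.
\item[(ii)] For every $\rho>0$, every iterate of PGD has $F\ge c_0F_0/401$.
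\end{enumerate}
\end{corollary}

Part (ii) allows the step size to be tuned after seeing the instance. It also covers the other baseline of \cite{huang}, which runs unconstrained gradient descent and projects the limit. From the starting point $(a,a)$, that procedure equals one PGD step with $\rho=1$. We make no claim about PGD with varying step sizes.

\section{\admmq{} for Arbitrary Spectra}\label{sec:staged}

For quadratic losses, restarts remove the assumptions on rank and conditioning. Let $Q=U\operatorname{diag}(\omega_1,\dots,\omega_d)U^\top$, where $\omega_1\ge\dots\ge\omega_d\ge0$ and $U$ is a uniformly random orthogonal matrix. Let $\Pi_j$ project onto the span of the first $j$ columns of $U$.

We round a fixed $c\in[0,1]^d$ to $\{0,1\}^d$. This covers every grid whose convex hull contains $c$, since each weight can be restricted to its two neighboring levels. Algorithm~\ref{alg:staged} runs \admmq{} on smaller and smaller eigenspaces. The constant $C$ is the one in Theorem~\ref{thm:main}.

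\begin{algorithm}[ht]
\caption{Staged \admmq}\label{alg:staged}
\begin{algorithmic}[1]
\State $\ell=\log d$; $z=\cP_{\{0,1\}^d}(c)$; $m_0=$ the largest power of two not exceeding $d/(32C^2\ell^4)$
\For{$m=m_0,\ m_0/2,\ \dots,\ 1$}
\State Set $\rho_m=2Cm\ell^2/d$
\State Run \admmq{} from $z$ on $\frac12\|\Pi_m(x-c)\|^2$ with penalty $\rho_m$ for $1+\lceil4\ell/\rho_m\rceil$ iterations
\State Replace $z$ by the last $y$-iterate
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:staged}
Let $d$ be sufficiently large and let $c\in[0,1]^d$ be independent of $U$. Algorithm~\ref{alg:staged} uses $O(d)$ iterations in total. With probability at least $1-5/d$, its output satisfies
\[
(z-c)^\top Q(z-c)\ \le\ \frac{C'\log^6d}{d}\sum_{j=1}^d(2j-1)\,\omega_j\ \le\ \frac{C'\log^6d}{d}\big(\tr Q^{1/2}\big)^2,
\]
where $C'$ is an absolute constant.
\end{theorem}

Up to logarithms, the last expression is the bound of Chee et al.\ \cite{chee} for sequential rounding onto the unbounded integer grid. Here it holds at one bit per weight. The proof is in Appendix~\ref{app:staged}.

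\appendix

\section{Proofs in Section~\ref{sec:analysis}}\label{app:main}

We write $\tail$ for the upper tail of the standard normal law. We use repeatedly that $\ell\ge\ell_0$ is large and that $m\ell\le d/\ell^3$.

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Both sides are sums over coordinates, so we may take $d=1$. The case $\delta'=\delta$ is trivial. By reflection, assume that $\delta'=\delta+k$ with $k\ge1$.

We claim that $y+\delta+1\in\cA$. Otherwise $y+\delta=\max\cA$. Feasibility of $y$ and of $y+\delta+\delta'$ then gives $\delta\ge0\ge\delta'$, a contradiction.

Since $y+\delta$ is a nearest point to $y+w$, the claim gives $w\le\delta+\frac12$. Thus $\delta+\frac12-w\ge\theta(w)$, and
\[
q(w,\delta)-q(w,\delta+k)=k\big(\delta+\tfrac12-w\big)+\tfrac12k(k-1)\ge B(w,k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Realize $V$ as the range of a standard Gaussian matrix $Z\in\R^{d\times m}$. We use three events, each of probability at least $1-e^{-m\ell}$.

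\emph{Singular values.} For a standard Gaussian $n\times m$ matrix, each of the bounds $s_{\max}\le\sqrt n+\sqrt m+t$ and (for $n\ge m$) $s_{\min}\ge\sqrt n-\sqrt m-t$ fails with probability at most $e^{-t^2/2}$ \cite{ds}. Taking $t=2\sqrt{m\ell}$ gives the first event:
\begin{equation}\label{eq:sv}
0.99\sqrt d\,\|\xi\|\le\|Z\xi\|\le1.01\sqrt d\,\|\xi\|\qquad\text{for all }\xi\in\R^m.
\end{equation}

\emph{Submatrices.} The number of sets $S$ of $n$ rows is at most $(ed/n)^n\le e^{2(m+n)\ell}$. Take $t^2=8(m+n)\ell$ and a union bound over $S$ and $n\ge1$. This gives the second event: $\|Z_S\|^2=O((m+|S|)\ell)$ for all $S$. If $e$ has support $S$, then
\[
\|\Pi e\|^2=e^\top Z(Z^\top Z)^{-1}Z^\top e\le\frac{\|Z_S\|^2\|e\|^2}{0.99^2d},
\]
which proves (a).

\emph{Counts.} We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{bbl} in the following form. Suppose that a class of sets picks out at most $N$ subsets from any $2d$ points, and put $\gamma=\log(4N/\epsilon)$. For $d$ independent samples, with probability at least $1-2\epsilon$, every set in the class contains between $dP/2-2\gamma$ and $2dP+4\gamma$ samples, where $P$ is its probability.

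Our samples are the rows of $Z$ multiplied by the signs $\sigma_i$. They are independent standard Gaussian vectors. Our sets are $\{z:\ip z\xi\in I\}$, where $I$ is $(t,\infty)$, $[t,\infty)$, or
\[
T_t=\{x\in\R:\ \theta(x)\le t\ \text{ or }\ |x|\ge\ell\}.
\]
Membership of a given $z$ is decided by the signs of $O(\ell)$ affine functions of $(\xi,t)\in\R^{m+1}$. An arrangement of $O(d\ell)$ hyperplanes in $\R^{m+1}$ has at most $O(d\ell/m)^{m+1}$ faces, so $\log N=O(m\ell)$. Taking $2\epsilon=e^{-m\ell}$ and enlarging $K$ gives the third event: for all $\xi$ and all such $I$,
\begin{equation}\label{eq:count}
\tfrac12dP-Km\ell\ \le\ \#\{i:\sigma_i(Z\xi)_i\in I\}\ \le\ 2dP+Km\ell,\qquad P=\Pr\{N(0,\|\xi\|^2)\in I\}.
\end{equation}
Together with \eqref{eq:sv}, this shows that every nonzero $w\in V$ and every $t>0$ satisfy
\begin{align}
\#\{i:\sigma_iw_i>t\}&\ge\tfrac12d\,\tail\big(1.01\,t\sqrt d/\|w\|\big)-Km\ell,\label{eq:low}\\
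\#\{i:|w_i|\ge t\}&\le4d\,\tail\big(0.99\,t\sqrt d/\|w\|\big)+2Km\ell.\label{eq:up}
\end{align}

For (b), use \eqref{eq:low} with $t=\frac12$. The argument of $\tail$ is at most $1.69\sqrt{\log\ell}$, and $1.69^2/2<1.5$. The count is therefore at least $\frac12d\ell^{-1.5}-Kd\ell^{-3}>2d/\ell^2$.

For (c), the case $w=0$ is trivial. Otherwise use \eqref{eq:up} with $t=\frac12$. The argument of $\tail$ is at least $1.6\sqrt{\log\ell}$, so the count is at most $4d\ell^{-1.28}+2Kd\ell^{-3}\le d\ell^{-1.2}$.

Finally, write $w=Z\xi$, so that $s=\|\xi\|\le0.31/\sqrt{\log\ell}$. The set $\{\theta\le\eta\}$ consists of two intervals for each integer $k\ge0$, of length $2\eta$ and at distance at least $k+0.49$ from the origin. Its $N(0,s^2)$ measure is at most
\[
4\eta\sum_{k\ge0}\frac{1}{s\sqrt{2\pi}}\,e^{-(k+0.49)^2/(2s^2)}=O\big(\eta\,\ell^{-1.24}\sqrt{\log\ell}\big)\le\eta\ell^{-1.2}.
\]
Here each term increases with $s$ in this range, and $0.49^2/(2\cdot0.31^2)>1.24$. The set $\{|x|\ge\ell\}$ has measure at most $e^{-\ell}\le m/d$. Since $T_\eta$ is symmetric, \eqref{eq:count} bounds the required count by $2\eta d\ell^{-1.2}+2m+Km\ell$, which proves (c).
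\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $n=\|e\|_0$ and $\eta=K(m+n)\ell/d$. Then $\eta\le K(\ell^{-3}+2\ell^{-0.2})\le0.01$, and $\|\Pi e\|^2\le\eta\|e\|^2$ by Lemma~\ref{lem:random}(a). This is the first claim.

If $n\le8Km\ell$, then $\eta\le9K^2m\ell^2/d\le2\beta$, and the second claim follows from $B\ge0$.

Suppose that $n>8Km\ell$. By Lemma~\ref{lem:random}(c), the number of indices with $\theta(w_i)\le\eta$ is at most
\[
2K(m+n)\ell^{-0.2}+n/4\le n/2 .
\]
An index with $|e_i|\ge2$ contributes at least $e_i^2/4\ge\eta e_i^2$ to $B(w,e)$. An index with $|e_i|=1$ contributes at least $\eta e_i^2$, with at most $n/2$ exceptions. Since $n\le\|e\|^2$,
\[
B(w,e)\ge\eta\big(\|e\|^2-n/2\big)\ge\tfrac12\eta\|e\|^2\ge\tfrac12\|\Pi e\|^2.\qedhere
\]
\end{proof}

A weight can move at step $r$ only if $|w_i^{r-1}|\ge\frac12$. So Lemma~\ref{lem:random}(c) gives
\begin{equation}\label{eq:sparse}
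w^{r-1}\text{ safe}\quad\Longrightarrow\quad\|\delta^r\|_0\le d\ell^{-1.2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Since $g^r\in V$ and $\lambda^r=-\nabla f(x^r)$ for $r\ge1$,
\begin{align}
H_r&=\tfrac12\|v^r\|^2+\Psi_r+\tfrac12\|g^r-\Pi\delta^r\|^2-\tfrac12\|\Pi\delta^r\|^2,\label{eq:H}\\
\LA_r&=f(x^r)+\ip{\nabla f(x^r)}{v^r}+\tfrac\rho2\|v^r\|^2.\label{eq:L}
\end{align}

\emph{Initial value.} The point $x^1$ minimizes $f(x)+\frac\rho2\|x-y^0\|^2$. Comparing it with the minimizer of $f$ nearest to $y^0$ gives $\|v^1\|\le D$. As $\delta^1=0$ and $g^1=v^1$, we get $H_1=\|v^1\|^2\le D^2$. Convexity and \eqref{eq:L} give $\LA_1\le f(y^0)+\frac\rho2D^2$, and smoothness gives $f(y^0)\le f_\star+\frac{L_f}2D^2$. Hence $E_1\le\frac32D^2$.

\emph{Lower bound.} Apply Lemma~\ref{lem:grid} with $\delta'=0$, followed by \eqref{eq:sparse} and Lemma~\ref{lem:margin}:
\[
\Psi_r\ge B(w^{r-1},\delta^r)\ge\tfrac12\|\Pi\delta^r\|^2-\beta\|\delta^r\|^2 .
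\]
By \eqref{eq:H}, $H_r+2\beta\|\delta^r\|^2\ge\frac12\|v^r\|^2$. Smoothness and \eqref{eq:L} give $\LA_r\ge f(y^r)-\frac{L_f}2\|v^r\|^2$. These two estimates give the lower bound on $E_r$.

\emph{Upper bound.} Since $2\beta\le\frac14$, \eqref{eq:H} gives $H_r+2\beta\|\delta^r\|^2\le M_r-\frac12\|v^r\|^2$. Also
\[
\ip{\nabla f(x^r)}{v^r}\le\frac{\|\nabla f(x^r)\|^2}{2L_f}+\frac{L_f}2\|v^r\|^2\le f(x^r)-f_\star+\frac{L_f}2\|v^r\|^2 .
\]
So $\LA_r-f_\star\le2(f(x^r)-f_\star)+L_f\|v^r\|^2$, and the upper bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decrease}]
\emph{The residual potential.} We have $x^{r+1}-x^r=\delta^{r+1}-g^{r+1}$ and $\nabla f(x^{r+1})-\nabla f(x^r)=\rho v^{r+1}$. Cocoercivity of $\nabla f$ gives $\ip{v^{r+1}}{\delta^{r+1}-g^{r+1}}\ge\kappa\|v^{r+1}\|^2$. Expanding $\ip{v^{r+1}}{g^{r+1}}$, this reads
\begin{equation}\label{eq:coco}
\kappa\|v^{r+1}\|^2+\tfrac12\big(\|v^{r+1}\|^2-\|v^r\|^2+\|g^{r+1}\|^2\big)\le\ip{v^{r+1}}{\delta^{r+1}}.
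\end{equation}
By \eqref{eq:id}, $v^{r+1}=(w^{r-1}-w^r)+(g^{r+1}-g^r)$. We bound the two resulting terms on the right of \eqref{eq:coco}. Put $e=\delta^{r+1}-\delta^r$.

Lemma~\ref{lem:grid} applies with $y=y^{r-1}$, $w=w^{r-1}$, $\delta=\delta^r$ and $\delta'=\delta^{r+1}$. It gives
\[
\ip{w^{r-1}-w^r}{\delta^{r+1}}=q(w^{r-1},\delta^{r+1})-\Psi_{r+1}\le\Psi_r-\Psi_{r+1}-B(w^{r-1},e).
\]
Since $g^r\in V$, we have $-\ip{g^r}{e}\le\frac12\|g^r\|^2+\frac12\|\Pi e\|^2$, and so
\[
\ip{g^{r+1}-g^r}{\delta^{r+1}}\le\ip{g^{r+1}}{\delta^{r+1}}-\ip{g^r}{\delta^r}+\tfrac12\|g^r\|^2+\tfrac12\|\Pi e\|^2 .
\]
Substituting both bounds in \eqref{eq:coco} yields
\[
H_{r+1}+\kappa\|v^{r+1}\|^2\le H_r+\tfrac12\|\Pi e\|^2-B(w^{r-1},e).
\]
By \eqref{eq:sparse}, $\|e\|_0\le2d\ell^{-1.2}$. Lemma~\ref{lem:margin} bounds the last two terms by $\beta\|e\|^2$, so
\begin{equation}\label{eq:Hdec}
H_{r+1}-H_r\le-\kappa\|v^{r+1}\|^2+2\beta\|\delta^{r+1}\|^2+2\beta\|\delta^r\|^2 .
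\end{equation}

\emph{The Lagrangian.} The $y$-update lowers $\LA$ by exactly $\rho\Psi_{r+1}$. By $\rho$-strong convexity, the $x$-update lowers it by at least $\frac\rho2\|\delta^{r+1}-g^{r+1}\|^2$. The $\lambda$-update raises it by exactly $\rho\|v^{r+1}\|^2$. By Lemma~\ref{lem:margin},
\[
\|\delta^{r+1}-g^{r+1}\|^2=\|(I-\Pi)\delta^{r+1}\|^2+\|g^{r+1}-\Pi\delta^{r+1}\|^2\ge0.99\|\delta^{r+1}\|^2+\|g^{r+1}-\Pi\delta^{r+1}\|^2 .
\]
Therefore
\begin{equation}\label{eq:Ldec}
\frac{\LA_{r+1}-\LA_r}{2L_f}\le\frac\kappa2\Big(\|v^{r+1}\|^2-\Psi_{r+1}-\tfrac12\|g^{r+1}-\Pi\delta^{r+1}\|^2-0.495\|\delta^{r+1}\|^2\Big).
\end{equation}

\emph{The sum.} Adding \eqref{eq:Hdec}, \eqref{eq:Ldec} and $2\beta(\|\delta^{r+1}\|^2-\|\delta^r\|^2)$ gives
\[
E_{r+1}-E_r\le-\frac\kappa2\Big(\|v^{r+1}\|^2+\Psi_{r+1}+\tfrac12\|g^{r+1}-\Pi\delta^{r+1}\|^2+\big(0.495-8\beta/\kappa\big)\|\delta^{r+1}\|^2\Big).
\]
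Since $\kappa\ge40\beta$, the last coefficient is at least $\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:random} and take $C=200K^2$. Then \eqref{eq:range} gives
\[
40\beta\le\kappa\le1,\qquad D^2\le12D^2/\kappa\le d/\ell^2 .
\]

\emph{All offsets are safe.} The offset $w^0=0$ is safe. Suppose that $w^0,\dots,w^{T-1}$ are safe for some $T\ge1$. Lemma~\ref{lem:bounds} then applies for $1\le r\le T$, and Lemma~\ref{lem:decrease} for $1\le r<T$. Hence $0\le E_r\le\frac32D^2$ for $r\le T$, and $\frac\kappa2\sum_{r=2}^TM_r\le\frac32D^2$. Since $\delta^1=0$,
\begin{equation}\label{eq:apriori}
\max_{r\le T}\|v^r\|^2\le6D^2,\qquad\sum_{r=1}^T\|\delta^r\|^2\le\frac{12D^2}\kappa\le\frac d{\ell^2}.
\end{equation}

The vectors $\delta^r$ are integral and $\|y^0-a\|_0\le d/\ell^2$. So all but at most $2d/\ell^2$ indices satisfy $y_i^{T-1}=y_i^T=a_i$. At each such index the move to $a_i+\sigma_i$ was feasible and the weight stayed put, so $\sigma_iw_i^{T-1}\le\frac12$. Lemma~\ref{lem:random}(b) now gives $\|w^{T-1}\|<R$. By \eqref{eq:id} and \eqref{eq:apriori},
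\[
\|w^T-w^{T-1}\|=\|2v^T-v^{T-1}\|\le8D\le8\sqrt d/\ell\le0.02R .
\]
Thus $w^T$ is safe. By induction, \eqref{eq:apriori} holds for every $T$, which proves (i), and $\|w^r\|<R$ for every $r$. Since $u^r=\frac12(u^{r-1}-w^r)$ and $u^0=0$, we also have $\|u^r\|\le R\le\sqrt d$. That is,
\begin{equation}\label{eq:grad}
\|\nabla f(x^r)\|\le\rho\sqrt d\qquad\text{for all }r\ge1.
\end{equation}

\emph{Convergence.} By (i) and integrality, $y^r$ eventually equals some $\bar y$. Since $\sum_rM_r<\infty$, we have $v^r\to0$. Hence $x^r\to\bar y$, $\lambda^r\to-\nabla f(\bar y)$, and $w^r\to-\rho^{-1}\nabla f(\bar y)$. For all large $r$, the point $\bar y$ is a nearest point of $\cA$ to $\bar y+w^r$, and this property passes to the limit. Together with \eqref{eq:grad}, this proves (ii).

\emph{The loss.} Under the hypothesis of (iii), \eqref{eq:grad} gives $f(x^r)-f_\star\le\Delta$, where $\Delta=\rho^2d/(2\mu)$. Lemma~\ref{lem:bounds} gives $M_{r+1}\ge E_{r+1}-\Delta/L_f$. Lemma~\ref{lem:decrease} then yields
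\[
(1+\kappa/2)\big(E_{r+1}-\Delta/L_f\big)\le E_r-\Delta/L_f .
\]
Therefore $E_r\le\frac32D^2(1+\kappa/2)^{1-r}+\Delta/L_f$. Finally, $f(y^r)-f_\star\le2L_fE_r$ by Lemma~\ref{lem:bounds}.
\end{proof}

\section{Proofs in Section~\ref{sec:pgd}}\label{app:pgd}

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
Take $a=y^0$ and $\sigma=\mathbf 1-2a$, and work on the three events in the proof of Lemma~\ref{lem:random}. Put $\alpha=m/d=e^{-\ell}$, $s=D/\sqrt d$, and $p^r=\nabla f(y^r)=\Pi(y^r-c)$. Then $f(y^r)=\frac12\|p^r\|^2$, $\|p^0\|=D$, and $\alpha/\ell\le s^2\le\alpha$.

\emph{Case 1: $\rho\le s\sqrt\ell$.} The function
\[
J(y,y')=\ip{\Pi(y-c)}{y'-c}+\tfrac\rho2\|y-y'\|^2
\]
is symmetric, and $y^{r+1}$ minimizes $J(y^r,\cdot)$ over $\cA$. Hence $J(y^{r+1},y^{r+2})\le J(y^r,y^{r+1})$. Minimizing coordinate by coordinate gives
\[
J(y^r,y^{r+1})=\|p^r\|^2-\Gamma_r,\qquad\Gamma_r=\sum_i\big((2y_i^r-1)p_i^r-\rho/2\big)_+ .
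\]
It follows that $\Gamma_r\ge\Gamma_0-D^2$ for every $r$.

Let $\tau=\rho/(2s)\le\sqrt\ell/2$ and $P=\tail(1.01(\tau+1))$. Then $P\ge\alpha^{1/4}$. Apply \eqref{eq:low} to $w=-p^0$ with $t=s(\tau+1)$. Each index counted contributes at least $s$ to $\Gamma_0$, so
\[
\Gamma_0\ge s\big(dP/2-Km\ell\big)\ge sdP/3 .
\]
Since $D^2\le sd\sqrt\alpha$, we obtain $\Gamma_r\ge sdP/4$ for every $r$. In particular $p^r\ne0$.

Suppose that $\|p^r\|\le D/b$ for some $r$, where $b\ge4$. Only indices with $|p_i^r|\ge\rho/2$ contribute to $\Gamma_r$. Cauchy--Schwarz and \eqref{eq:up} give
\[
\Gamma_r\le\frac{sd}b\Big(2\sqrt{\tail(3.96\tau)}+\sqrt{2K\alpha\ell}\Big).
\]
The first term in parentheses is at most $2e^{-3\tau^2}$, while $P$ is at least an absolute constant times $e^{-2\tau^2}$. The second term is at most $\alpha^{1/4}\le P$. So $\Gamma_r=O(sdP/b)$, which is impossible when $b$ is a large enough absolute constant. Hence $f(y^r)\ge f(y^0)/b^2$ for every $r$.

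\emph{Case 2: $\rho\ge16s\sqrt\ell$.} By \eqref{eq:up}, every $p\in V$ with $\|p\|\le D$ satisfies
\[
\#\{i:|p_i|\ge\rho/8\}\le4d\,\tail(1.98\sqrt\ell)+2Km\ell\le3Km\ell .
\]
By Lemma~\ref{lem:random}(a), vectors $e$ with at most $3Km\ell$ nonzero entries satisfy $\|\Pi e\|^2\le\eta\|e\|^2$, where $\eta=4K^2\alpha\ell^2$. Also $\rho\ge16\sqrt\alpha\ge2\eta$.

If $\|p^r\|\le D$, the step $\delta=y^{r+1}-y^r$ is such a vector. It satisfies $\ip{p^r}\delta\le-\frac\rho2\|\delta\|^2$, so
\[
f(y^{r+1})=f(y^r)+\ip{p^r}\delta+\tfrac12\|\Pi\delta\|^2\le f(y^r)-\tfrac\rho4\|\delta\|^2 .
\]
In particular $\|p^{r+1}\|\le D$, and by induction this estimate holds at every step.

Fix $r$, and let $n=\|y^r-y^0\|_0$ and $\Delta=f(y^0)-f(y^r)$. We have shown that $\Delta\ge\rho n/4$. Let $S=\{i:|p_i^0|\ge\rho/8\}$, and let $p_S^0$ be $p^0$ with the entries outside $S$ set to zero. Convexity gives
\[
\Delta\le\ip{p^0}{y^0-y^r}\le\rho n/8+\|p_S^0\|_1\le\Delta/2+\sqrt{|S|}\,\|p_S^0\| .
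\]
Moreover, $\|p_S^0\|^2=\ip{p^0}{\Pi p_S^0}\le D\sqrt\eta\,\|p_S^0\|$. Using $m\le\ell D^2$, we conclude that
\[
\Delta\le2D\sqrt{3Km\ell\eta}=O\big(\sqrt\alpha\,\ell^2D^2\big)\le D^2/4 .
\]
Hence $f(y^r)\ge f(y^0)/2$.
\end{proof}

The remaining proofs use the following standard fact \cite[Lemma~2.2]{dg}. If $h\in\R^d$ is fixed and $\Pi$ projects onto a uniformly random $j$-dimensional subspace, then
\begin{equation}\label{eq:jl}
\frac{j}{2d}\|h\|^2\le\|\Pi h\|^2\le\frac{2j}d\|h\|^2\qquad\text{with probability at least }1-2e^{-j/11}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Both algorithms act on the two neurons separately. The initial distances are $D_1=0.4\|\Pi\sigma\|$ and $D_2=D_1/20$. On the event \eqref{eq:jl} with $h=\sigma$, both $D_1^2$ and $D_2^2$ lie in $[m/\ell,m]$. Theorems~\ref{thm:main} and~\ref{thm:pgd} were proved on a common event, so the total failure probability is at most $5e^{-m/11}$.

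Part (i) is Theorem~\ref{thm:main} with $L_f=\mu=1$, together with $F_0\ge0.04m$. For (ii), the two windows in Theorem~\ref{thm:pgd} are disjoint because $D_1>16D_2$. So for every $\rho$, at least one neuron keeps a fraction $c_0$ of its initial loss at all iterations. Each neuron carries at least $1/401$ of $F_0$.
\end{proof}

\section{Proof in Section~\ref{sec:staged}}\label{app:staged}

\begin{proof}[Proof of Theorem~\ref{thm:staged}]
The total number of iterations is $\sum_mO(1+d/(m\ell))=O(d)$.

Let $a$ be the initial rounding of $c$. For each dimension $m$ used, the range of $\Pi_m$ satisfies Assumption~\ref{as:V} with $\ell=\log d$. Lemma~\ref{lem:random} holds for all these subspaces except with probability $\sum_m3d^{-m}\le4/d$. Since $\|a-c\|^2\le d/4$, \eqref{eq:jl} shows that, except with probability $1/d$,
\begin{equation}\label{eq:start}
\|\Pi_j(a-c)\|^2\le j\qquad\text{for all }j\ge m_0.
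\end{equation}
We work on these events and recall that $C\ge200$.

Let $z_m$ be the output of the stage of dimension $m$, and let $D_m$ be its initial distance. We show by induction over the stages that each one starts within Hamming distance $d/\ell^2$ of $a$ and has $D_m^2\le m$. Theorem~\ref{thm:main} applies to any such stage with $L_f=\mu=1$. Its uniformity in $y^0$ allows the starting point to depend on $U$. Since $(1+\rho_m/2)^{4\ell/\rho_m}\ge d$, it gives
\begin{equation}\label{eq:stage}
\|\Pi_m(z_m-c)\|^2\le6m/d+2\rho_m^2d\le4\rho_m^2d,
\end{equation}
and the stage changes at most $12D_m^2/\rho_m$ weights.

The first stage starts at $a$ and has $D_{m_0}^2\le m_0$ by \eqref{eq:start}. It changes at most $6d/(C\ell^2)\le d/(2\ell^2)$ weights. For a later stage, \eqref{eq:stage} in dimension $2m\le m_0$ gives
\[
D_m^2\le4\rho_{2m}^2d=64C^2m^2\ell^4/d\le m .
\]
Such a stage changes at most $384Cm\ell^2$ weights. These bounds sum to at most $384Cm_0\ell^2\le d/(2\ell^2)$ over all later stages. This completes the induction.

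Let $z$ be the final output. The vector $z-z_m$ has entries in $\{-1,0,1\}$, of which at most $384Cm\ell^2$ are nonzero. Lemma~\ref{lem:random}(a) gives $\|\Pi_m(z-z_m)\|^2=O(m^2\ell^5/d)$. By \eqref{eq:stage}, the same bound holds for $\|\Pi_m(z-c)\|^2$.

For $j\le m_0$, apply this with the power of two $m\in[j,2j)$. For $j>m_0$, use \eqref{eq:start} and $\|z-a\|^2\le d/\ell^2$ to get $\|\Pi_j(z-c)\|^2\le2j+2d/\ell^2$, and note that $d=O(j\ell^4)$. In both cases,
\[
\|\Pi_j(z-c)\|^2\le C'j^2\ell^6/d .
\]
With $\omega_{d+1}=0$, summation by parts gives
\[
(z-c)^\top Q(z-c)=\sum_{j=1}^d(\omega_j-\omega_{j+1})\|\Pi_j(z-c)\|^2\le\frac{C'\ell^6}d\sum_{j=1}^d(2j-1)\,\omega_j .
\]
Finally, $\sum_j(2j-1)\omega_j=\sum_{i,j}\omega_{\max(i,j)}\le\sum_{i,j}\sqrt{\omega_i\omega_j}=(\tr Q^{1/2})^2$.
\end{proof}

\end{document}
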